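# On Rare Influence Tail Bounds: A Tight 1 − 1/e Approximation under Inverse-Polynomial Activation Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail bound query asks for the largest reach that a given seed set attains with probability at least $\eta$. Stopping-rule algorithms need about $1/\eta$ simulations to answer it. We ask how much of this reach can be certified in polynomial time when $\eta$ is arbitrarily small. We work in the Independent Cascade model and allow a small relative error in $\eta$.

When every node has inverse-polynomial activation probability, the threshold is exactly $1-1/e$. A randomized polynomial-time algorithm achieves every smaller constant, and every larger one is NP-hard. On arbitrary networks, any fixed fraction $\theta<1$ of the reach can be certified in time $\eta^{-\theta-\gamma}$ times a polynomial, for every fixed $\gamma>0$. For the full reach, the exponent of $1/\eta$ cannot be improved under the randomized Strong Exponential Time Hypothesis (SETH).

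**CCS Concepts:** • Theory of computation → Approximation algorithms analysis; Random walks and Markov chains.

**Keywords:** Influence Estimation, Tail Bounds, Rare Events, Multilevel Splitting, Hardness of Approximation

## 1 Introduction

The cascades with the greatest consequences are often unlikely ones. A platform assessing a rumour, or an agency planning for an outbreak, may ask: *"How far could this spread in a one-in-a-billion scenario?"* The expected reach studied by Kempe et al. [14] says little about such events.

Simpson et al. [17] formalized questions of this kind as *tail bound queries*. Zhang et al. [19] had shown that the reach at an exact probability $\eta$ is #P-hard even to approximate. The Multiway Stopping Rule Algorithm of [17] tolerates a relative error in $\eta$, and its number of simulations grows like $1/\eta$. Other methods cover special cases. Message passing computes the reach distribution on trees [5], and importance sampling skips cascades that never leave the seed set [16]. Feng, Fu and Guo [9] recently gave a fully polynomial randomized approximation scheme (FPRAS) for the probability of reaching one given node.

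However, a large reach can be very rare even when no individual node is hard to reach. Suppose a seed has edges of probability $1/100$ to 100 hubs, each of which activates its own followers with certainty. Every node is active in at least 1% of cascades. Yet observing a cascade with 20 hubs takes over $10^{19}$ simulations on average. Here the tail is binomial, but overlapping audiences and cycles leave no such formula. We therefore ask: *what fraction of the optimal reach can be certified without paying for $1/\eta$?* We know of no earlier polynomial-time constant-factor guarantee in this setting.

Let $\pi$ be a lower bound on the activation probability of every node. We make three contributions. (1) We give a $(1-1/e-\gamma)$-approximation for every $\eta$, in time $(n/\pi)^{O(1/\gamma^2)}$ times a polynomial in the input length and the accuracy. (2) We show that any constant above $1-1/e$ is NP-hard, even for inverse-polynomial $\pi$. Under randomized SETH, certifying the full reach requires the exponent that stopping rules already achieve. (3) With no assumption on $\pi$, we improve that exponent for every fixed fraction below 1.

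Our main algorithm is a form of multilevel splitting [2, 3]. The guarantee holds even when its Markov chain mixes exponentially slowly.

## 2 Preliminaries

**Independent Cascade Model.** Let $G=(V,E)$ be a directed graph with $n\ge 8$ nodes, $m$ edges and rational probabilities $p(e)\in(0,1]$. A *world* $g$ makes each edge live independently with probability $p(e)$. Write $\mu$ for its law and $\Omega$ for the support of $\mu$. Fix a nonempty seed set $S$, and let $R_g(S)$ be the set it reaches along live edges. Define
$$X(g)=|R_g(S)|,\qquad X^Z(g)=|R_g(S\cup Z)|,\qquad \Omega_y=\{g\in\Omega: X(g)\ge y\},\qquad T(y)=\mu(\Omega_y).$$
Let $r^*$ be the largest integer $r$ with $T(r)\ge\eta$, and put $h=\ln(1/\eta)$.

The input length, including the bits of $\eta$, is $L$. Thus $H=\max_{g\in\Omega}\ln(1/\mu(g))=O(L)$. Arithmetic operations and coin flips have unit cost.

**Activation Probabilities.** We delete the nodes that $S$ can never reach. The number $\pi$ is a known lower bound on $\Pr[v\in R_g(S)]$ for all remaining $v$. It can be taken inverse-polynomial if all nodes are within $O(1)$ hops of $S$ and $p(u,v)=1/\mathrm{indegree}(v)$. The same holds for $O(\log n)$ hops if edge probabilities are bounded below by a constant.

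**Monotone Laws.** A function on $\Omega$ is *increasing* if making an edge live never decreases it. Harris's inequality [11] states that $\mathbb E_\mu[\phi\psi]\ge\mathbb E_\mu\phi\,\mathbb E_\mu\psi$ for increasing $\phi,\psi$. We call a law $\nu$ *monotone* if its density $\nu(g)/\mu(g)$ is increasing.

**Relative Entropy.** Let $\mathrm{kl}(b\|p)=b\ln\frac bp+(1-b)\ln\frac{1-b}{1-p}\ge 0$. Suppose a world $w\in\Omega$ is built one edge at a time. At step $t$, an unset edge $e_t$ is chosen from the history, which may include auxiliary randomness. It is made live with conditional probability $b_t$. For every nonzero $\psi\ge0$ we have the standard inequality
$$\mathbb E\ln\psi(w)\le\ln\mathbb E_\mu\psi+\mathbb E\sum_t \mathrm{kl}(b_t\|p(e_t)).\tag{1}$$
To see this, let $\Psi_t$ be the $\mu$-average of $\psi$ over the edges still unset after step $t$. By concavity of the logarithm, $\ln(\Psi_t/\Psi_{t-1})$ has conditional mean at most $\mathrm{kl}(b_t\|p(e_t))$. Summing over $t$ gives (1).

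Suppose further that each $b_t$ is the probability that $e_t$ is live under the law proportional to $\psi\mu$, given the edges already set. Then $w$ has that law, and every step of this argument is an equality.

## 3 Seed Set Queries

We study the approximate form of the first query problem in [17].

**Problem 1.** *Given $G$, $S$, $\eta\in(0,1]$ and $\epsilon\in(0,1/2]$, return an integer $\hat r$ such that $\hat r\ge\theta r^*$ and $T(\hat r)\ge(1-\epsilon)\eta$.*

A *$\theta$-approximation* is an algorithm that does so with probability at least $3/4$. By the Chernoff bound, $O(\epsilon^{-2}\eta^{-1}\log n)$ simulations give a $1$-approximation. We begin with the limits on improving this.

**Theorem 3.1.** *For every $\theta\in(1-1/e,1]$ there is a constant $C$ such that Problem 1 is NP-hard, even when $\epsilon=1/2$ and $\pi\ge n^{-C}$.*

*Proof.* Write $\theta=1-1/e+3\zeta$, and consider $M\ge3$ sets whose union has $d$ elements. By Feige [8], it is NP-hard to distinguish whether some $k$ sets cover everything or every $k$ sets cover at most $(1-1/e+\zeta)d$ elements.

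Create one seed, one node per set, and $W=\lceil (M+1)/\zeta\rceil$ nodes per element. The seed has an edge of probability $p=M^{-C}$ to each set, where $C=\lceil1+2/\zeta\rceil$. Each set has certain edges to the copies of its elements. Every node is active with probability at least $p\ge n^{-C}$. Put $\eta=p^k$.

In the first case $r^*\ge Wd$, so $\hat r\ge\theta Wd$. In the second case, a reach of $\theta Wd$ requires covering $(1-1/e+2\zeta)d$ elements. By averaging over $k$-subfamilies, this takes at least $(1+\zeta)k$ sets. Hence
$$T(\theta Wd)\le(Mp)^{(1+\zeta)k}\le \eta M^{-k}<\eta/2,$$
and so $\hat r<\theta Wd$. ∎

**Theorem 3.2.** *Under randomized SETH, no $1$-approximation runs in time $O(L^a\eta^{-(1-\zeta)})$ for constants $a$ and $\zeta\in(0,1)$, even when $\epsilon=1/2$ and $\pi\ge1/n$.*

*Proof.* We use the gap form of [13, Theorem 1.5]. Under this hypothesis, for fixed $k\ge2$ and $C>1$, no $O(M^{k-1})$-time algorithm distinguishes $M$-node graphs with a dominating set of size $k$ from those with none of size below $Ck$.

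Apply the previous construction to the closed neighbourhoods, with $W=M+2$, $p=1/\lceil M^{1+\zeta}\rceil$, $\eta=p^k$ and $C=\lceil3/\zeta\rceil$. Then $p\ge M^{-2}\ge 1/n$. The reach is at least $WM$ exactly when the active sets cover everything. So $T(WM)\ge\eta$ in the first case, and $T(WM)\le(Mp)^{Ck}<\eta/2$ in the second.

Since $L=O(M^4)$, the query separates the cases in time $O(M^{4a+(1-\zeta^2)k})$. This is $O(M^{k-1})$ for large $k$. ∎

Our main result matches Theorem 3.1.

**Theorem 3.3.** *For $\gamma\in(0,1/2]$, Problem 1 has a $(1-1/e-\gamma)$-approximation with running time $(n/\pi)^{O(1/\gamma^2)}\,\mathrm{poly}(L,1/\epsilon)$.*

*If $\eta\le(\pi/n^{11})^{6/\gamma^2}$, the guarantee holds with $\epsilon=0$ and the time is $(n/\pi)^{O(1/\gamma)}\,\mathrm{poly}(L)$.*

**Remark.** Without a bound on $\pi$, the query contains directed tree orienteering. Given polynomially bounded nonnegative integer costs $w(e)$ and a budget $b$, set $p(e)=2^{-(m+2)w(e)}$ and $\eta=2^{-(m+2)b}$. Trees exceeding the budget have total probability at most $\eta/4$. Thus $r^*$ is the size of the largest affordable tree rooted at the seed. See [20] for the hardness of approximating that problem.

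### 3.1 Query Algorithm

The algorithm maintains one world and raises its reach in small steps. We first show that randomly resampling edges produces a nearly monotone law. We then show that under every monotone law, some small step is likely enough to be worth taking.

**Edge Resampling.** The *level-$y$ chain* runs on $\Omega_y$. It picks a uniformly random edge $e$, redraws it with live probability $p(e)$, and undoes the change if the reach falls below $y$. It preserves the restriction of $\mu$ to $\Omega_y$.

The following lemma combines the local stationarity argument of Liu et al. [15] with the coordinatewise repair used in monotonicity testing [10].

**Lemma 1.** *Start the level-$y$ chain at any world of $\Omega_y$, and run it for a uniformly random number of steps in $\{0,\dots,\tau-1\}$. The law of its endpoint is within $\ell_1$ distance $m\sqrt{2H/\tau}$ of a monotone law supported on $\Omega_y$.*

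*Proof.* Let $f_t$ be the density after $t$ steps, and write $\|f\|=\mathbb E_\mu|f|$. An *$e$-pair* consists of two worlds $g_0\subset g_1$ in $\Omega$ that differ only at $e$. Let $\bar f$ be the $\mu$-weighted average of $f$ on the pair.

Resampling $e$ acts on densities by an operator $A_e$. It replaces $f$ by $\bar f$ on each $e$-pair contained in $\Omega_y$, and changes nothing else. For $\mathrm{Ent}(f)=\mathbb E_\mu[f\ln f]$, Pinsker's inequality gives
$$\mathrm{Ent}(f)-\mathrm{Ent}(A_ef)=\mathbb E_\mu\Big[f\ln\frac f{A_ef}\Big]\ge\tfrac12\|f-A_ef\|^2 .$$
Since $f_{t+1}=\frac1m\sum_eA_ef_t$ and $\mathrm{Ent}$ is convex, step $t$ lowers $\mathrm{Ent}$ by at least $\frac1{2m}\sum_e\|f_t-A_ef_t\|^2$. The entropy starts at no more than $H$ and stays nonnegative. By Cauchy–Schwarz,
$$\frac1\tau\sum_{t<\tau}\sum_e\|f_t-A_ef_t\|\le m\sqrt{2H/\tau}.\tag{2}$$

Now let $U_e$ average exactly those $e$-pairs on which $f(g_0)>f(g_1)$. Equivalently,
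$$U_ef(g_0)=\min\{f(g_0),\bar f\},\qquad U_ef(g_1)=\max\{f(g_1),\bar f\}.$$
If $f\ge0$ is supported on $\Omega_y$, all these pairs lie in $\Omega_y$. So $U_ef$ is supported on $\Omega_y$, and $\|f-U_ef\|\le\|f-A_ef\|$.

The operator $U_e$ preserves means and pointwise order. It is therefore a contraction, as in [6]. Indeed, $(U_ef-U_ef')_+\le U_e\max(f,f')-U_ef'$, and the right side has mean $\mathbb E_\mu(f-f')_+$.

Moreover, $U_ef$ is increasing in $e$. It remains increasing in any other edge in which $f$ was, by order preservation applied to the two states of that edge. Applying all $m$ operators in turn to $f_t$ thus gives an increasing density $\tilde f_t$ supported on $\Omega_y$.

Contraction gives $\|f-U_ef'\|\le\|f-U_ef\|+\|f-f'\|$. By induction,
$$\|f_t-\tilde f_t\|\le\sum_e\|f_t-U_ef_t\|\le\sum_e\|f_t-A_ef_t\|.$$
By (2), the average of the $\tilde f_t$ is the required density. ∎

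**Cutting a Cascade.** For the analysis, add a virtual root with certain edges to $S$. It is not counted in the reach and is ignored as an additional seed.

Fix integers $1\le K\le r\le n$. Run depth-first search from the root, testing edges to undiscovered nodes in a fixed order. Stop when $r$ live edges have been found. This succeeds exactly on $\Omega_r$, and yields a tree whose edges are numbered in order of discovery.

We cut the tree into edge-disjoint *pieces* in a standard way (compare [12]). Let $\ell=\lceil r/K\rceil$. While at least $\ell$ edges remain, choose the first deepest node with at least $\ell$ remaining edges below it. Remove its child branches in order until at least $\ell$ edges have been taken. These form a piece rooted at that node. Any edges left at the end form a last piece.

Each removed branch has at most $\ell$ edges. Hence there are at most $K$ pieces $P_j$, each with at most $2\ell-1\le\rho:=\lfloor3r/K\rfloor$ edges.

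The edges of a piece are consecutive among those remaining when it is removed. Record its root $z_j$, starting position and length. We call the list of these triples the *signature*. There are at most $((n+1)n^2+1)^K\le n^{4K}$ signatures, and each determines which edge numbers belong to which piece.

**Inserting a Piece.** We now divide the improbability of a cascade among its pieces. Any piece can then be inserted into a world drawn from any monotone law, at the cost of its own share. Measuring relative entropy along an exploration is familiar in percolation [7]. Here we build two worlds along the same exploration, using the same random numbers.

**Lemma 2.** *Let $F\subseteq\Omega_r$ be a nonempty event consisting of all worlds with a given signature, and let $\nu$ be monotone. There are numbers $c_j\ge0$ with $\sum_jc_j=\ln(1/\mu(F))$, and a coupling of $g\sim\nu$ with the pieces of a world drawn from $\mu(\cdot\mid F)$, such that for every index set $I$ and every $\phi\ge0$,*
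$$\mathbb E\ln\phi\Big(g\cup\bigcup_{j\in I}P_j\Big)\le\ln\mathbb E_\nu\phi+\sum_{j\in I}c_j .$$

*Proof.* Generate the search one test at a time. When it tests $e_t$, define two probabilities that this edge is live:

- $q_t$, under $\mu(\cdot\mid F)$, given the previous answers;
- $a_t$, under $\nu$, given the edges of $g$ already set.

Draw a fresh uniform $\xi_t\in[0,1]$. The test answers "live" if $\xi_t\le q_t$, and $e_t$ is live in $g$ if $\xi_t\le a_t$. After the search, set the remaining edges of $g$ using their conditional probabilities $a_t$. Both $g$ and the search have the required laws.

Assign each test to the piece containing the next tree edge to be found. Because the signature is fixed, this assignment is known before the test is answered. Let $c_j$ be the expected sum of $\mathrm{kl}(q_t\|p(e_t))$ over the tests assigned to $P_j$.

The answers of the search determine whether $F$ occurs. So the equality case of (1), with $\psi=\mathbf 1_F$, gives $\sum_jc_j=\ln(1/\mu(F))$. For the density $f$ of $\nu$, the equality case gives
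$$\mathbb E\ln f(g)=\mathbb E\sum_t\mathrm{kl}(a_t\|p(e_t)).$$

The world $w=g\cup\bigcup_{j\in I}P_j$ is built by the same process. Its edge $e_t$ is live with conditional probability $\max(a_t,q_t)$ if the test is assigned to a piece in $I$, and $a_t$ otherwise. Since the maximum equals one of its arguments,
$$\mathrm{kl}(\max(a_t,q_t)\|p(e_t))\le\mathrm{kl}(a_t\|p(e_t))+\mathrm{kl}(q_t\|p(e_t)).$$
Applying (1) to $w$ with $\psi=f\phi$ yields
$$\mathbb E\ln f(w)+\mathbb E\ln\phi(w)\le\ln\mathbb E_\nu\phi+\mathbb E\ln f(g)+\sum_{j\in I}c_j.$$
Finally, $f(w)\ge f(g)>0$ because $\nu$ is monotone. ∎

**Lemma 3.** *Suppose $T(r)\ge\eta$, and let $\nu$ be a monotone law supported on $\Omega_y$, for an integer $1\le y<r$. For every $\lambda>0$,*
$$\mathbb E_\nu\, e^{\lambda\min(X-y,\,\rho)}\ \ge\ \pi n^{-4}\exp\Big(\frac{\lambda(r-y)-h}{K}\Big).$$

*Proof.* Choose a signature with $\mu(F)\ge\eta n^{-4K}$, and take the coupling of Lemma 2. Put
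$$\phi=e^{\lambda\min(X-y,\,\rho)},\qquad\phi_j=e^{\lambda\min(X^{\{z_j\}}-y,\,\rho)}.$$
These functions agree whenever $S$ reaches $z_j$. If $f$ is the density of $\nu$, then $f\phi_j$ is increasing. Harris's inequality gives
$$\mathbb E_\nu\phi\ge\mathbb E_\mu\big[f\phi_j\mathbf 1\{z_j\text{ is reached}\}\big]\ge\pi\,\mathbb E_\nu\phi_j .$$

Select any $y$ nodes of $R_g(S)$, and let $u_j\le\rho$ count the heads of edges of $P_j$ outside this selection. The tree has $r$ distinct heads, so $\sum_ju_j\ge r-y$. Also, $\ln\phi_j(g\cup P_j)\ge\lambda u_j$. Lemma 2 with $I=\{j\}$ gives
$$\lambda\,\mathbb E u_j\le\ln(\mathbb E_\nu\phi/\pi)+c_j.$$
The logarithm is nonnegative. Summing over at most $K$ pieces, we obtain
$$\lambda(r-y)\le K\ln(\mathbb E_\nu\phi/\pi)+h+4K\ln n,$$
which rearranges to the claim. ∎

**Multilevel Splitting.** Lemma 3 prices a new node at level $y$ at about $h/(r-y)$ in log-probability. As in greedy maximum coverage, these prices add up to $h$ at $y=(1-1/e)r$.

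Algorithm 1 tests a candidate $r$ by following this schedule. Its parameters are
$$\theta=1-\frac1e-\gamma,\quad \Lambda=\ln\frac{n^{11}}\pi,\quad K=\Big\lfloor\frac{\gamma h}\Lambda\Big\rfloor,\quad Q=e^{25\Lambda/\gamma},\quad\tau=1+\lceil2Hm^2Q^2\rceil,$$
together with $\rho=\lfloor3r/K\rfloor$ and $\lambda_y=(1+\gamma)h/(r-y)$.

**Algorithm 1** Multilevel Splitting (*Split*)

```
Input: candidate reach r, with K < r ≤ n
Draw g from μ and set y ← 1
while y < θr do
    for u = 1, …, ρ do
        repeat ⌊exp(λ_y·u) / n⁴⌋ times
            Draw t uniformly from {0, …, τ−1}
            g′ ← endpoint of t steps of the level-y chain from g
            if X(g′) ≥ y + u then
                g ← g′, y ← y + u
                go to the next iteration of the while loop
    return reject
return accept
```

*Proof of Theorem 3.3.* If $h<6\Lambda/\gamma^2$, then $1/\eta\le(n/\pi)^{O(1/\gamma^2)}$ and plain simulation suffices. Otherwise $K\ge5/\gamma$. We run *Split* for every $K<r\le n$, and return the largest among $\min(n,K)$ and the values $\lceil\theta r\rceil$ for accepted $r$.

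Harris's inequality gives $T(\min(n,K))\ge\pi^K\ge\eta$. So the default answer is valid, and it is large enough when $r^*\le K$.

*Running time.* Inside the loop, $r-y>r/e$. Since $h/K\le2\Lambda/\gamma$,
$$\lambda_y\rho\le3e(1+\gamma)h/K\le25\Lambda/\gamma=\ln Q.\tag{3}$$
There are therefore at most $n^3Q$ trials in total, each with at most $\tau$ steps. The time is $Q^3\,\mathrm{poly}(L)$.

*Validity.* Define $B(y)=(1+\gamma)h\ln\frac r{r-y}$. This function is convex with derivative $\lambda_y$, so $B(y)+\lambda_yu\le B(y+u)$. Every level $y$ that the algorithm can visit satisfies
$$1-\frac yr\ge\frac1e+\gamma-\frac3K\ge\frac{1+\gamma}e\ge e^{-1/(1+\gamma)},$$
and hence $B(y)\le h$.

Let $\nu_y(g)$ be the probability that the algorithm visits level $y$ with world $g$. Thus $\nu_1=\mu\le e^{B(1)}\mu$. We claim that $\nu_{y'}\le n^{-3}e^{B(y')}\mu$ for each possible level $y'>1$.

The level-$y$ chain preserves an upper bound on the density. Induction and a union bound over the previous level and the successful trial therefore give
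$$\nu_{y'}(g)\le\sum_{y<y'}n^{-4}e^{\lambda_y(y'-y)}e^{B(y)}\mu(g)\le n^{-3}e^{B(y')}\mu(g),$$
which proves the claim.

Suppose $T(\theta r)<\eta$, which forces $\theta r>1$. Since $\nu_y$ is supported on $\Omega_y$, the candidate $r$ is accepted with probability at most
$$\sum_{y\ge\theta r}n^{-3}e^hT(y)\le n^{-2}.$$
A union bound over $r$ shows that $T(\hat r)\ge\eta$ except with probability $1/n$.

*Approximation.* Let $r=r^*>K$, and consider any state $(y,g)$ with $y<\theta r$. By Lemma 1, the law of a trial's endpoint is within $1/Q$ of a monotone law $\nu$ on $\Omega_y$. Apply Lemma 3 with $\lambda=\lambda_y$. Since $\gamma h/K\ge\Lambda$,
$$1+\sum_{u=1}^{\rho}e^{\lambda_yu}\,\nu(\Omega_{y+u})\ge\pi n^{-4}e^{\Lambda}=n^7 .$$
As $\rho<n$, some $u$ has $\nu(\Omega_{y+u})\ge n^6e^{-\lambda_yu}$.

In particular $e^{\lambda_yu}\ge n^6$, so this $u$ is allotted at least $e^{\lambda_yu}/(2n^4)$ independent trials. By (3), each succeeds with probability at least
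$$n^6e^{-\lambda_yu}-1/Q\ge\tfrac12n^6e^{-\lambda_yu}.$$
The iteration thus rejects with probability at most $e^{-n^2/4}$.

This bound holds from every state, and there are at most $n$ iterations. So $r^*$ is accepted except with probability $ne^{-n^2/4}\le1/n$. The total failure probability is at most $2/n\le1/4$. ∎

## 4 Queries on Arbitrary Networks

When $\pi$ is very small, the roots of the pieces may themselves be hard to reach. We can still improve on $1/\eta$ by conditioning on reaching them.

**Theorem 4.1.** *For fixed $\theta\in(0,1)$ and $\gamma>0$, Problem 1 has a $\theta$-approximation on all networks with running time $\eta^{-\theta-\gamma}\,\mathrm{poly}(L,1/\epsilon)$.*

The conditioning uses two known results. Feng, Fu and Guo [9, Theorem 1] give an FPRAS for the probability that one node reaches another in a directed network. Sinclair and Jerrum [18] show that a polynomial-factor randomized estimator for a self-reducible counting problem yields both an FPRAS and a sampler with total variation error $\xi$ in time $\mathrm{poly}(L,\log(1/\xi))$.

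**Lemma 4.** *For fixed $K$ and $|Z|\le K$, the probability $\Pr[Z\subseteq R_g(S)]$ has an FPRAS. The corresponding conditional law has such a sampler.*

*Proof.* We use the tree-graph argument of [1]. Consider abstract trees that are rooted at the virtual root, contain $Z$, and have at most $2K+1$ nodes. Weight each by the product of the connection probabilities along its edges.

By Harris's inequality, each weight is at most $\Pr[Z\subseteq R_g(S)]$. If $Z$ is reached, some such tree is realized by edge-disjoint live paths. The BK inequality [4] bounds the probability of that realization by the tree's weight.

There are polynomially many trees, so [9] gives a polynomial-factor estimator. The problem is self-reducible, since fixing the state of an edge gives another instance. Rational probabilities are handled by drawing each edge from a uniform integer, one bit at a time. Now apply [18]. ∎

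*Proof of Theorem 4.1.* Put $K=\lceil3/\gamma\rceil$, $\beta=\epsilon\eta/(8n^{4K})$ and $\kappa=\beta^{\theta+\gamma}$. Fix a candidate $r$. Call a set $Z$ of at most $K$ nodes *good* if $\Pr[X^Z\ge\theta r]\ge\kappa$.

We claim that the worlds of $\Omega_r$ in which $R_g(S)$ contains no good set have total probability at most $\epsilon\eta/8$. If $r<K$, any $r$ reached nodes form a good set.

Otherwise, take a signature with $\mu(F)\ge\beta$, and let $Z$ be its set of roots. Apply Lemma 2 with $\nu=\mu$. Sort the pieces by increasing $c_j/|P_j|$, and let $I$ be the shortest prefix with at least $\theta r$ edges. It has at most $(\theta+\gamma)r$ edges, so
$$\sum_{j\in I}c_j\le(\theta+\gamma)\ln(1/\beta).$$
After these pieces are inserted, $\phi=\mathbf 1\{X^Z\ge\theta r\}$ always equals 1. Lemma 2 then shows that $Z$ is good. The remaining signatures have total probability at most $n^{4K}\beta=\epsilon\eta/8$, proving the claim.

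With $O(\kappa^{-1}\log n)$ simulations per set, find a family $\mathcal Z$ of sets of size at most $K$ that contains every good set, and only sets with $\Pr[X^Z\ge\theta r]\ge\kappa/4$. Let $N(g)$ count its members contained in $R_g(S)$. The probability $a=\Pr[X\ge\theta r,\ N\ge1]$ satisfies
$$T(r)-\epsilon\eta/8\le a\le T(\theta r).$$
It can be written as
$$a=\sum_{Z\in\mathcal Z}\Pr[Z\subseteq R_g(S)]\cdot\mathbb E\Big[\frac{\mathbf 1\{X\ge\theta r\}}{N}\ \Big|\ Z\subseteq R_g(S)\Big].$$
Under each conditioning, $X=X^Z$. Harris's inequality therefore bounds each conditional mean below by $\kappa/(4|\mathcal Z|)$. Lemma 4 and the Chernoff bound estimate $a$ to relative error $\epsilon/8$ in time $\kappa^{-1}\mathrm{poly}(L,1/\epsilon)$.

Amplify all estimates so that they hold simultaneously with probability $3/4$. Accept $r$ if its estimate is at least $(1-\epsilon/2)\eta$. Then $r^*$ is accepted, and every accepted $r$ has $T(\theta r)\ge(1-\epsilon)\eta$. Return $\lceil\theta r\rceil$ for the largest accepted $r$. ∎

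## 5 Conclusion

For Independent Cascade networks with inverse-polynomial activation probabilities, $1-1/e$ is the polynomial-time approximation threshold of tail bound queries, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant familiar from choosing seeds thus also governs the evaluation of a fixed seed set. On arbitrary networks, under randomized SETH, the $1/\eta$ cost of simulation can be reduced by a power exactly when the fixed ratio $\theta$ is below 1.

Our polynomial exponents are large, and we have not tested the algorithms experimentally. We leave open whether every ratio below $1-1/e$ is achievable in time $\eta^{-o(1)}\mathrm{poly}(L,1/\epsilon)$ with no assumption on activation probabilities.
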